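\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsmis}{\varepsilon_{\text{mis}}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\begin{document}
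\DontPrintSemicolon

\title{Square-Root Tolerance to Gap-Dependent Misspecification\\ in Linear Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear Markov decision process (MDP) has gap-dependent misspecification if the model errs at each state-action pair by at most $\rho$ times the suboptimality gap of that pair. For dimension $d$, horizon $H$, and $K$ episodes, the best known guarantee requires $\rho \leq 1/(dH\,\mathrm{polylog}\,K)$. We give an algorithm with three properties. \ref{itTol} It has $\tilde{O}(\sqrt{d^3H^2K})$ regret whenever $\rho \leq c/\sqrt{dH}$. \ref{itFree} Here $c$ is an absolute constant. \ref{itPar} It runs in polynomial time, does not know $\rho$, and also adapts to an unknown uniform error. The dependence of this tolerance on $d$ is optimal up to log factors. The same tolerance holds when the transitions are a known kernel plus a linear correction. For that model and $d \geq H\,\mathrm{polylog}(dH)$, we prove a matching lower bound in both $d$ and $H$, again up to log factors.
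\end{abstract}

\section{Introduction} \label{secIntro}

Linear MDPs \citep{jin2020provably} are the basic model in which reinforcement learning provably scales to large state spaces. They take rewards and transitions to be linear in known $d$-dimensional features. No feature map is exact, so many papers allow a uniform error $\epsmis$, and pay a regret term that is linear in the number of episodes $K$. However, a learner hardly needs an accurate model of an action it should never play. \emph{Gap-dependent misspecification} \citep{liu2023,liu2024} captures this by letting the error at a state-action pair be $\rho$ times its suboptimality gap. Regret can then be sublinear even though the model is wrong at most pairs. We call the largest $\rho$ for which an algorithm guarantees $\tilde{O}(\mathrm{poly}(d,H)\sqrt{K})$ regret its \emph{tolerance}.

We study episodes of $H$ steps, with total reward in $[0,1]$ and arbitrary initial states. We allow both kinds of error at once (Assumption \ref{assLin}) and ask for the following.
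\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=0pt,label=(P\arabic*)]
\item \label{itTol} {\bf Square-root tolerance:} The tolerance should be of order $1/\sqrt{d}$ in the dimension, which is the limit already for bandits, and should degrade as little as possible with $H$.
\item \label{itFree} {\bf Tolerance independent of $K$:} The condition on $\rho$ should not involve $K$ or the failure probability. Otherwise, every fixed $\rho>0$ eventually violates it.
\item \label{itPar} {\bf Efficient and parameter free:} The algorithm should run in polynomial time and know neither $\rho$ nor $\epsmis$.
\end{enumerate}

For bandits with a fixed action set, the problem is solved. \cite{liu2023} obtained tolerance $1/(d\sqrt{\log K})$, and \cite{liu2024,liu2025} improved this to $1/\sqrt{d}$ using optimal designs over the action set. For MDPs, the only guarantee we know of is that of \cite{liu2024}, whose reduction to corruption-robust learning has tolerance $\tilde{O}(1/(dH))$. They note that this reduction is not rate optimal, and they close the gap for bandits only. To our knowledge, \ref{itTol} and \ref{itFree} have remained open for MDPs, and even for contextual bandits.

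\begin{table}[t]
\centering
\caption{Tolerance (up to constants) and regret (up to log factors), with total reward in $[0,1]$.} \label{tabSummary}
\small
\begin{tabular}{llll}
\hline
{\bf Algorithm} & {\bf Setting} & {\bf Tolerance} & {\bf Regret bound} \\ \hline
\cite{liu2023} & Bandit & $1/(d\sqrt{\log K})$ & $d\sqrt{K}$ \\
\cite{liu2024,liu2025} & Bandit & $1/\sqrt{d}$ & $d\sqrt{K}$ \\
Ours, $H=1$ & Contextual bandit & $1/\sqrt{d}$ & $d\sqrt{K}+\sqrt{d}K\epsmis$ \\ \hline
\cite{vial2022} & Linear MDP & Not considered & $\sqrt{d^3H^2K}+\sqrt{d}HK\epsmis$ \\
\cite{liu2024} & Linear MDP & $1/(dH\,\mathrm{polylog}\,K)$ & $\sqrt{d^3H^2K}$ \\
Ours & Linear MDP & $1/\sqrt{dH}$ & $\sqrt{d^3H^2K}+\sqrt{d}HK\epsmis$ \\ \hline
\end{tabular}
\end{table}

Our starting point is the work of \cite{vial2022} on uniform misspecification. They view \texttt{Sup-Lin-UCB} as an ensemble with one member per candidate error level. Each member is trained on its own capped dataset of actions already known to be nearly optimal. This suits gap-dependent errors, because nearly optimal actions are the ones that the model describes well.

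{\bf Contributions:}
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item {\bf A design principle:} Section \ref{secIdea} extracts from that ensemble the quantity we need to control, namely the total squared gap of a dataset.
\item {\bf The \texttt{Sup-Budget-LSVI} algorithm:} Section \ref{secAlg} controls this quantity in total over the $H$ steps, without knowing how it is divided among them.
\item {\bf Improved guarantees:} Section \ref{secResults} establishes \ref{itTol}, \ref{itFree}, and \ref{itPar} with tolerance $10^{-3}/\sqrt{dH}$ (Theorem \ref{thmMain}). This improves the previous tolerance quadratically, with the same regret up to log factors. See Table \ref{tabSummary}.
\item {\bf A lower bound:} Section \ref{secLower} shows that $1/\sqrt{dH}$ is sharp up to log factors when the model includes a known nominal kernel and $d \geq H\,\mathrm{polylog}(dH)$ (Theorem \ref{thmLower}). Without a nominal kernel, we settle the dependence on $d$ and $K$, but we do not know if the factor $\sqrt{H}$ is necessary.
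\end{itemize}

\subsection{Related work}

{\bf Uniform misspecification:} \cite{du2020} and \cite{lattimore2020} showed that sample-efficient learners must amplify uniform errors by about $\sqrt{d}$. This factor is attained without knowledge of $\epsmis$ by \cite{takemura2021} for contextual bandits and by \cite{vial2022} for MDPs. Treating our error as uniform would give regret linear in $\rho K$.

{\bf Errors below the minimal gap:} \cite{zhang2023,zhang2024} proved constant regret when the uniform error is small relative to the \emph{smallest} positive gap. We assume no minimal gap, and we compare the error at each pair with that pair's own gap. \cite{banerjee2023} described other misspecified instances on which standard algorithms perform well.

{\bf Corruptions:} The reduction of \cite{liu2024} uses the algorithm of \cite{ye2023}, which builds on \cite{he2022}. These methods control the sum of absolute errors and pay a factor $d$ for it. We also weight our samples, but we control the sum of squared errors.

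{\bf Other borrowed tools:} We use upper and lower value estimates as certificates \citep{dann2019}, and we discount old data \citep{russac2019}. Dynamic programming over a deviation budget comes from robust MDPs \citep{mannor2012}. Selecting a learner by penalized optimism, subject to a test on its rewards, follows \cite{maillard2013}.

\section{Preliminaries} \label{secPrelim}

{\bf Finite-horizon MDP:} Step $h \in [H]$ has a possibly infinite state space $\S_h$ and a finite action set $\A$. Playing $a$ at $s \in \S_h$ gives a nonnegative random reward with mean $r_h(s,a)$ and a next state with law $P_h(\cdot|s,a)$. Their joint law depends on the past only through $(h,s,a)$. From any state and under any policy, the realized rewards sum to at most $1$ almost surely. Policies may depend on the history, and all functions are assumed measurable.

We write $\T_hV = r_h+P_hV$ for the Bellman operator. The optimal values are $V_{H+1}^\star=0$, $Q_h^\star=\T_hV_{h+1}^\star$, and $V_h^\star=\max_aQ_h^\star(\cdot,a)$. The gap is $\Delta_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)\in[0,1]$.

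{\bf Misspecification:} Our model is the following.
\begin{ass}[Gap-dependent misspecification] \label{assLin}
For each $h$, there are known features $\phi_h:\S_h\times\A\to\R^d$, a known sub-probability kernel $P_h^0$, an unknown $\theta_h\in\R^d$, and an unknown vector $\mu_h$ of $d$ signed measures such that, for all $(s,a)$,
\begin{align*}
|r_h(s,a)-\phi_h(s,a)^\trans\theta_h| &\leq \rho\Delta_h(s,a)+\epsmis, \\
\|P_h(\cdot|s,a)-P_h^0(\cdot|s,a)-\phi_h(s,a)^\trans\mu_h\|_1 &\leq \rho\Delta_h(s,a)+\epsmis .
\end{align*}
Moreover, $\epsmis\leq1$, $\|\phi_h(s,a)\|_2\leq1$, $\|\theta_h\|_2\leq\sqrt{d}$, and $\|\int V\,d\mu_h\|_2\leq\sqrt{d}$ for all $V:\S_{h+1}\to[0,1]$.
\end{ass}

\begin{rem}[Special cases]
Linear MDPs correspond to $P^0=0$. In that case, $\rho=0$ gives the model of \cite{jin2020provably} and \cite{vial2022}, with rewards divided by $H$, while $\epsmis=0$ gives Assumption 3 of \cite{liu2024}. A nonzero \emph{nominal kernel} $P^0$ represents dynamics that are known up to a linear correction.
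\end{rem}

For $V:\S_{h+1}\to[0,1]$, let $w_h(V)=\theta_h+\int V\,d\mu_h$. Then $\|w_h(V)\|_2\leq2\sqrt{d}$ and, pointwise,
\begin{equation} \label{eqBellman}
|\T_hV-P_h^0V-\phi_h^\trans w_h(V)|\leq2\rho\Delta_h+2\epsmis .
\end{equation}

{\bf Regret:} Episode $k$ starts at a state $s_1^k$ that may depend on the past. We denote its states, actions, and realized rewards by $s_h^k$, $a_h^k$, and $r_h^k$. Let $Y^k=\sum_hr_h^k$, $\phi_h^k=\phi_h(s_h^k,a_h^k)$, and $\Delta_h^k=\Delta_h(s_h^k,a_h^k)$. With $\E_k$ the expectation given the past and $s_1^k$, the regret is
\begin{equation} \label{eqRegret}
R(K)=\sum_{k=1}^KR_k, \qquad R_k=V_1^\star(s_1^k)-\E_kY^k=\E_k\sum_{h=1}^H\Delta_h^k ,
\end{equation}
where the last equality follows by telescoping $V_h^\star(s_h^k)$.

\section{Intuition from bandits} \label{secIdea}

This section is informal, and none of our proofs rely on it.

{\bf Warm-up:} Let $H=1$, and suppose the exploration bonus is $\beta\|\phi\|_{\Lambda^{-1}}$. If the samples have model errors $\xi_\tau$, least squares has bias at most $\|\phi\|_{\Lambda^{-1}}(\sum_\tau\xi_\tau^2)^{1/2}$. When $|\xi_\tau|\leq\rho\Delta_\tau$, the relevant quantity is therefore $M=\sum_\tau\Delta_\tau^2$, which we call the \emph{mass} of the dataset. The bonus absorbs the bias if $\rho^2M\lesssim\beta^2$.

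The $l$-th member of the ensemble of \cite{vial2022} stores $\tilde{O}(4^ld)$ samples, and their gaps are $O(2^{-l}\beta)$. Thus every member has mass $\tilde{O}(\beta^2d)$, which suggests a tolerance of $\tilde{\Omega}(1/\sqrt{d})$.

{\bf General case:} In an MDP, the gap at step $h$ is bounded by the sum of the remaining bonuses. This gives mass $\beta^2dH^2\log K$ at \emph{each} step, and hence tolerance $1/(H\sqrt{d\log K})$. To do better, we address three issues.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=0pt,label=(\Alph*)]
\item \label{itA} By \eqref{eqRegret}, the gaps of all $H$ steps together add up to the regret. This is only a first moment bound, so rare states can still dominate the mass. We therefore compute a certificate $\sigma\gtrsim\Delta$ and give the sample weight about $\eps/\sigma$. The weighted mass of an episode is then $O(\eps R_k)$ in expectation.
\item \label{itB} This bounds the mass summed over steps, but we cannot tell which steps carry it. We keep one value estimate for each possible amount of remaining bias, and let the planner decide where to spend it.
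\item \label{itC} The elliptical potential contributes a factor $\log K$. We cap the potential of each phase at $O(dH)$ and halve all old weights when a phase ends. The masses of the phases then form a geometric series.
\end{enumerate}

\section{MDP algorithm} \label{secAlg}

Let $\bar{d}=\sqrt{d}$ if $H=1$, $\bar{d}=d$ if $H>1$ and $P^0=0$, and $\bar{d}=dH$ otherwise. Given $K$ and $\delta\in(0,1)$, set
\[
\iota=\log(17dHK^3/\delta), \qquad \beta=c_0\bar{d}\iota, \qquad \Gamma(n)=17000\,\beta H\sqrt{dn}\log(6n),
\]
where $c_0\geq8$ is an absolute constant fixed in Lemma \ref{lemConc}. Let $B=8H$ and $\M=\{0,1,2,4,8,\ldots\}$, and let $\clip$ denote projection onto $[0,1]$.

{\bf Subroutine (Alg.\ \ref{algSub}):} A \emph{run} of \texttt{Budget-LSVI}$(n)$ plays at most $n$ episodes and uses only its own data. Within a run, $k$ counts that run's episodes. Each episode has a phase $p(k)$, and each sample has a weight $\omega_h^k\in(0,1]$.

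\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item {\bf Regression:} At episode $k$, a past sample has effective weight $\omega_h^{\tau,k}=2^{p(\tau)-p(k)}\omega_h^\tau$. Define
\begin{gather*}
\Lambda_h^k=\iota I+\sum_{\tau<k}\omega_h^{\tau,k}\phi_h^\tau(\phi_h^\tau)^\trans, \qquad b_h^k(s,a)=\beta\big(\|\phi_h(s,a)\|_{(\Lambda_h^k)^{-1}}+n^{-1/2}\big), \\
\hat{w}_h^k(V)=(\Lambda_h^k)^{-1}\sum_{\tau<k}\omega_h^{\tau,k}\phi_h^\tau\big(r_h^\tau+V(s_{h+1}^\tau)-P_h^0V(s_h^\tau,a_h^\tau)\big),
\end{gather*}
and let $\hat{\T}_h^kV=P_h^0V+\phi_h^\trans\hat{w}_h^k(V)$.

\item {\bf Planning:} Starting from $U_{H+1,i}^k=W_{H+1,i}^k=0$, compute upper estimates for budgets $i\in\{0,\ldots,2B\}$ and lower estimates for $i\in\{0,\ldots,B\}$:
\begin{align}
U_{h,i}^k(s)&=\clip\max_{a\in\A,\ m\in\M,\ m\leq i}\big\{\hat{\T}_h^kU_{h+1,i-m}^k(s,a)+\sqrt{m}\,b_h^k(s,a)\big\}, \label{eqU}\\
Q_{h,i}^k(s,a)&=\min_{m\in\M,\ m\leq i}\big\{\hat{\T}_h^kW_{h+1,i-m}^k(s,a)-\sqrt{m}\,b_h^k(s,a)\big\}, \label{eqQ}\\
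W_{h,i}^k(s)&=\clip\max_{a\in\A}Q_{h,i}^k(s,a). \label{eqW}
\end{align}
Thus, multiplying the bonus by $\sqrt{m}$ costs $m$ units of budget.
\end{itemize}

\begin{algorithm}[t]
\caption{\texttt{Budget-LSVI}$(n)$} \label{algSub}
$\eps=\beta H\sqrt{d/n}$, $p(1)=1$\;
\For{episode $k=1,\ldots,n$}{
Compute \eqref{eqU}--\eqref{eqW}, observe $s_1^k$, and set $i_1=2B$\;
\For{step $h=1,\ldots,H$}{
Let $(a_h^k,\hat{m}_h)$ attain the maximum in $U_{h,i_h}^k(s_h^k)$, and set $i_{h+1}=i_h-\hat{m}_h$\;
$\sigma_h^k=\min\{\min_{B\leq i\leq2B}U_{h,i}^k(s_h^k),\ 1-\sum_{j<h}r_j^k\}-Q_{h,B}^k(s_h^k,a_h^k)$\;
$\omega_h^k=\eps/\max\{\eps,\sigma_h^k\}$\;
Play $a_h^k$, observe $r_h^k$ and $s_{h+1}^k$\;
}
$G_k=\sum_{h}\omega_h^k\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}^2$\;
$p(k+1)=p(k)+1$ if $\sum_{\tau\leq k:\,p(\tau)=p(k)}G_\tau\geq4dH$, and $p(k+1)=p(k)$ otherwise\;
}
\end{algorithm}

\begin{algorithm}[t]
\caption{\texttt{Sup-Budget-LSVI}$(K,\delta)$} \label{algMain}
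$\mathcal{L}=\{0,\ldots,\lceil\log_2K\rceil\}$; for each level $l\in\mathcal{L}$, start a run of \texttt{Budget-LSVI}$(2^l)$\;
\For{episode $k=1,\ldots,K$}{
Observe $s_1^k$; for each $l\in\mathcal{L}$, let $u_l^k$ be that level's current $U_{1,2B}(s_1^k)$\;
Level $l_k=\argmax_{l\in\mathcal{L}}\{u_l^k-2^{-l}\Gamma(2^l)\}$ plays the episode, and only it is updated\;
\uIf{the sum of $u_{l_k}^\tau-Y^\tau$ over the episodes of its current run exceeds $\Gamma(2^{l_k})$}{Remove $l_k$ from $\mathcal{L}$\;}
\ElseIf{its current run has played $2^{l_k}$ episodes}{Discard the run and start a new one\;}
}
\end{algorithm}

{\bf Ensemble (Alg.\ \ref{algMain}):} Since a run stores at most $n$ episodes, it tolerates a uniform error of order $\beta/\sqrt{n}$. As in \cite{vial2022}, we keep one member for each scale, and each episode enters the dataset of one member only.

\begin{rem}[Off-policy certificates]
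The policy may spend its budget early, after which its own estimate $U_{h,i_h}^k$ need not be optimistic. For this reason, $\sigma_h^k$ uses estimates whose budget is at least $B$, which can belong to other policies. \cite{vial2022} also separate the value estimate from the action played, in order to explore explicitly.
\end{rem}

\section{Main results} \label{secResults}

\begin{thm}[General result] \label{thmMain}
Suppose Assumption \ref{assLin} holds with $\rho\leq10^{-3}/\sqrt{dH}$. With probability at least $1-\delta$, Algorithm \ref{algMain} sat\-is\-fies
\[
R(K)=O\Big(\big(\bar{d}H\sqrt{dK}\,\iota+\sqrt{d}HK\epsmis\big)\log(2K)\Big).
\]
If $P^0=0$, each episode takes $\tilde{O}(dH(d+H)K|\A|+d^3H)$ time.
\end{thm}

Substituting for $\bar{d}$ gives the two cases in Table \ref{tabSummary}.

\begin{cor}[Linear MDPs] \label{corMDP}
If $P^0=0$ and $\rho\leq10^{-3}/\sqrt{dH}$, then $R(K)=\tilde{O}(\sqrt{d^3H^2K}+\sqrt{d}HK\epsmis)$ with probability at least $1-\delta$.
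\end{cor}

\begin{cor}[Contextual bandits]
If $H=1$ and $\rho\leq10^{-3}/\sqrt{d}$, then $R(K)=\tilde{O}(d\sqrt{K}+\sqrt{d}K\epsmis)$ with probability at least $1-\delta$, even for adaptively chosen contexts.
\end{cor}

\begin{rem}[Earlier bounds]
Up to log factors and the scaling of rewards, Corollary \ref{corMDP} has the same regret as Corollary 1 of \cite{vial2022}, which assumes $\rho=0$. When $\epsmis=0$, it has the regret of \cite{liu2024}, with a tolerance larger by a factor of order at least $\sqrt{dH}$. It does not attain the regret linear in $d$ that is possible for exactly linear MDPs \citep{he2023}.
\end{rem}

\begin{rem}[Unknown $K$]
The condition on $\rho$ involves neither $K$ nor $\delta$. Hence, we can run the algorithm with $K=2^j$ and confidence $\delta/(2j^2)$ for $j=1,2,\ldots$, which gives the bound for all $K$ simultaneously.
\end{rem}

Theorem \ref{thmMain} is derived in Appendix \ref{appMain} from the following guarantee for one run.

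\begin{prop}[Single run] \label{propRun}
Suppose Assumption \ref{assLin} holds with $\rho\leq10^{-3}/\sqrt{dH}$ and $\epsmis\leq\beta/(4\sqrt{n})$, where $n\leq2K$. With probability at least $1-4Hn^2e^{-\iota}$, for all $k\in[n]$, Algorithm \ref{algSub} satisfies
\[
U_{1,2B}^k(s)\geq V_1^\star(s)\ \ \forall\ s\in\S_1, \qquad \sum_{\tau\leq k}\big(U_{1,2B}^\tau(s_1^\tau)-Y^\tau\big)\leq\Gamma(n).
\]
\end{prop}

Its proof, in Appendix \ref{appRun}, is an induction with three parts.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item If the regression errors fit within the budget $B$, then $\sigma_h^k$ is at least half the true gap (Lemma \ref{lemCert}).
\item The certificates are also small in expectation at every stopping time. The weights therefore retain enough information to pay for the regret (Lemma \ref{lemEpisode}). Working with stopping times, rather than with $\max_h\sigma_h^k$, avoids a log factor.
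\item Consequently, each phase has mass $O(\beta^2dH^2)$ summed over all steps, and the regression errors again fit within the budget (Lemma \ref{lemCalib}).
\end{itemize}

\section{Other results} \label{secLower}

The factor $1/\sqrt{d}$ is needed even when $H=1$, by the construction of \cite{du2020} and \cite{lattimore2020}. Take $2^t$ unit vectors whose pairwise inner products are $O(\sqrt{t/d})$ in absolute value. Give one of them reward $1$ and the others reward $0$. This instance has $\rho=O(\sqrt{t/d})$ and forces linear regret for $\Omega(2^t)$ episodes. Our second theorem shows that the horizon also matters under Assumption \ref{assLin}.

\begin{thm}[Lower bound] \label{thmLower}
Let $t\geq4$, $H\geq2$, and $d\geq16t^2H$ be integers, and let $\rho\geq8t^3/\sqrt{dH}$. There are $2^t$ MDPs with common features and a common deterministic kernel $P=P^0$, each satisfying Assumption \ref{assLin} with $\epsmis=0$, such that the following holds. For any algorithm and any $K\leq2^t/(16H)$, one of these MDPs has $\E R(K)\geq K/6$.
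\end{thm}

Taking $t=\lceil\log^2(dH)\rceil$ shows that, for some $\rho=O(\log^6(dH)/\sqrt{dH})$, regret stays linear for superpolynomially many episodes. Together with Theorem \ref{thmMain}, the optimal tolerance under Assumption \ref{assLin} is thus $\tilde{\Theta}(1/\sqrt{dH})$ whenever $d\geq16t^2H$.

\begin{proof}[Proof idea]
One hidden action is optimal at every step. We split the features into $H$ blocks, so only actions in the hidden action's block can reveal its reward. Playing such an action forfeits part of all future rewards. The resulting gap permits an error that conceals the current reward, so concealed rewards can grow geometrically from step $H$ back to step $1$. The reward at step $H$ is small enough to be hidden by noise, as in \cite{weisz2021}. The full proof is in Appendix \ref{appLower}.
\end{proof}

\section{Conclusion}

We showed that linear MDPs can be learned in polynomial time with $\tilde{O}(\sqrt{K})$ regret under gap-dependent misspecification of order $1/\sqrt{dH}$, however large $K$ is. This tolerance is optimal in $d$ up to log factors. With a nominal kernel and $d\geq H\,\mathrm{polylog}(dH)$, it is also optimal in $H$. Our hard instance stores the whole action history in its state, so its kernel is not of low rank. It remains open whether the factor $\sqrt{H}$ can be removed when $P^0=0$, and whether it can be reduced when $H\gg d$.

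\newpage \appendix

\section{Proposition \ref{propRun} proof} \label{appRun}

We fix one run and assume the hypotheses of the proposition. Appendices \ref{appSimple} and \ref{appConc} collect deterministic facts and concentration bounds. Appendices \ref{appCert} and \ref{appEpisode} analyze an episode whose regression errors fit within the budget. Appendix \ref{appCalib} shows that every episode has this property. We use the notation
\[
D_k=U_{1,2B}^k(s_1^k)-\E_kY^k, \qquad N_k=\sum_{h=1}^H\omega_h^k(\Delta_h^k)^2\in[0,H].
\]
We also write $\mathcal{V}_h^k$ for the set of all functions $U_{h,i}^k$ and $W_{h,i}^k$.

\subsection{Simple results} \label{appSimple}

The first claim is standard; see, e.g., \cite{zanette2020}.

\begin{clm}[Projection] \label{clmProj}
If $\omega_\tau\geq0$, $\Lambda\succ0$, and $\Lambda\succeq\sum_\tau\omega_\tau\phi_\tau\phi_\tau^\trans$, then $\|\sum_\tau\omega_\tau\phi_\tau\xi_\tau\|_{\Lambda^{-1}}\leq(\sum_\tau\omega_\tau\xi_\tau^2)^{1/2}$ for all real $\xi_\tau$.
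\end{clm}
\begin{proof}
By Cauchy-Schwarz, $\sum_\tau\omega_\tau\xi_\tau\phi_\tau^\trans v\leq(\sum_\tau\omega_\tau\xi_\tau^2)^{1/2}\|v\|_\Lambda$ for every $v$. Now maximize over $\|v\|_\Lambda\leq1$.
\end{proof}

\begin{clm}[Phases] \label{clmPhase}
We have $G_k\leq H/\iota$. The sum of $G_k$ over any phase is at most $5dH$, and there are at most $\log(6n)$ phases.
\end{clm}
\begin{proof}
Since $\Lambda_h^k\succeq\iota I$, each summand of $G_k$ is at most $1/\iota\leq1$. With the rule for ending a phase, this gives the first two statements.

For the third, let $\Phi_k=\sum_h\log\det(\Lambda_h^k/\iota)$, so $\Phi_1=0$ and $\Phi_k\leq dH\log(1+n)$. Adding the samples of episode $k$ raises $\Phi$ by
\[
\sum_h\log\big(1+\omega_h^k\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}^2\big)\geq G_k/2 .
\]
Ending a phase replaces each matrix $\Lambda$ by $(\iota I+\Lambda)/2\succeq\Lambda/2$, which lowers $\Phi$ by at most $dH\log2$. Each completed phase therefore raises $\Phi$ by at least $dH$. Hence, $p(n)\leq1+\log(1+n)\leq\log(6n)$.
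\end{proof}

\subsection{Concentration} \label{appConc}

Let $\eta_h^\tau(V)=r_h^\tau+V(s_{h+1}^\tau)-\T_hV(s_h^\tau,a_h^\tau)$.

\begin{lem}[Concentration] \label{lemConc}
If $c_0$ is a large enough absolute constant, the following hold together with probability at least $1-4Hn^2e^{-\iota}$.
\begin{enumerate}[itemsep=0pt,topsep=0pt,label=(\alph*)]
\item For all $k$, $h$, and $V\in\mathcal{V}_{h+1}^k$, we have $\|\sum_{\tau<k}\omega_h^{\tau,k}\phi_h^\tau\eta_h^\tau(V)\|_{(\Lambda_h^k)^{-1}}\leq\beta/4$.
\item For all intervals $J\subset[n]$, we have
\[
\sum_{k\in J}\E_kG_k\leq2\sum_{k\in J}G_k+2H, \qquad \sum_{k\in J}N_k\leq2\sum_{k\in J}\E_kN_k+H\iota .
\]
\item For all $k$, we have $\sum_{\tau\leq k}(\E_\tau Y^\tau-Y^\tau)\leq\sqrt{n\iota}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), we use a covering argument like that of \cite{jin2020provably}. Every regression vector $\hat{w}$ has norm at most $2n$. Every $(\Lambda_h^k)^{-1}$ is positive semidefinite with operator norm at most $1$. Let $\mathcal{V}_{h+1}$ be the deterministic class of all functions $U_{h+1,i}$ and $W_{h+1,i}$ that \eqref{eqU}--\eqref{eqW} produce from arbitrary vectors and matrices with these properties.

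If $P^0=0$, each such function is determined by its type, its budget, one matrix, and at most $|\M\cap[0,2B]|\leq6+\log_2H$ vectors. In general, it is determined by its type, its budget, at most $H$ matrices, and at most $H(3B+2)$ vectors. In both cases there are $O(\bar{d}^2\iota)$ real parameters. If $H=1$, the class is just $\{0\}$.

Suppose we move each vector by at most $\zeta$ and each matrix by at most $\zeta^2$ in operator norm. Maxima, minima, clipping, and $P^0$ are nonexpansive in the sup norm, so the function moves by at most $H(1+\sqrt{2B}\beta)\zeta$. By the usual volume bound, $\mathcal{V}_{h+1}$ therefore contains a $(1/n)$-net $\mathcal{N}$ in the sup norm with
\[
\log|\mathcal{N}|=O\big(\bar{d}^2\iota\log(ndH\beta)\big)=O(\bar{d}^2\iota^2\log c_0).
\]

Next, we recall Theorem 1 of \cite{abbasi2011}. Suppose $x_\tau\in\R^d$ is predictable and $\eta_\tau$ is conditionally $1$-subgaussian, and let $A_k=\iota I+\sum_{\tau<k}x_\tau x_\tau^\trans$. Then with probability at least $1-\delta'$, for all $k$,
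\[
\Big\|\sum_{\tau<k}x_\tau\eta_\tau\Big\|_{A_k^{-1}}^2\leq\log\det(A_k/\iota)+2\log(1/\delta').
\]
Fix $h$, $p\in[n]$, and $V'\in\mathcal{N}$. Let $z_\tau=(2^{p(\tau)-p}\omega_h^\tau)^{1/2}$ if $p(\tau)\leq p$, and $z_\tau=0$ otherwise. Then $z_\tau\in[0,1]$ is determined before $r_h^\tau$ and $s_{h+1}^\tau$ are drawn. Also, $\eta_h^\tau(V')$ is conditionally centered and lies in an interval of length $2$. We may thus apply the theorem with $x_\tau=z_\tau\phi_h^\tau$, $\eta_\tau=z_\tau\eta_h^\tau(V')$, and $\delta'=e^{-\iota}/|\mathcal{N}|$. The union bound over $(h,p,V')$ costs $Hne^{-\iota}$.

When $p=p(k)$, we have $A_k=\Lambda_h^k$, and the sum is the one in (a) for $V'$. Replacing $V'$ by a function within $1/n$ of it changes each noise term by at most $2/n$. By Claim \ref{clmProj}, this changes the norm by at most $2$. The norm in (a) is therefore at most
\[
2+\sqrt{d\log(1+n)+2\iota+2\log|\mathcal{N}|}=O(\bar{d}\iota\sqrt{\log c_0}),
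\]
which is at most $\beta/4$ for large enough $c_0$.

For (b), if $X_k\in[0,c]$, convexity gives $\E_ke^{X_k/c}\leq e^{2\E_kX_k/c}$ and $\E_ke^{-X_k/c}\leq e^{-\E_kX_k/(2c)}$. Apply Markov's inequality to the two resulting supermartingales. For a fixed $J$, each of the bounds
\[
\sum_{J}X_k\leq2\sum_{J}\E_kX_k+c\iota, \qquad \sum_{J}\E_kX_k\leq2\sum_{J}X_k+2c\iota
\]
then fails with probability at most $e^{-\iota}$. We use the first for $N_k$ with $c=H$, and the second for $G_k$ with $c=H/\iota$. The union bound over $J$ costs at most $2n^2e^{-\iota}$.

Finally, by Azuma-Hoeffding, (c) fails with probability at most $ne^{-2\iota}$.
\end{proof}

We denote the event in Lemma \ref{lemConc} by $\mathcal{G}$.

\subsection{Certificates} \label{appCert}

Call episode $k$ \emph{calibrated} if there are $m_1,\ldots,m_H\in\M$ with $\sum_hm_h\leq B$ such that, pointwise,
\begin{equation} \label{eqCalib}
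|\hat{\T}_h^kV-\T_hV|\leq\sqrt{m_h}\,b_h^k+\Delta_h/2 \qquad \forall\ h\in[H],\ V\in\mathcal{V}_{h+1}^k .
\end{equation}
This property, and a choice of the $m_h$, are determined before the episode starts. The algorithm does not know them.

In this subsection and the next, we fix a calibrated episode, drop the index $k$, and write $\E$ for $\E_k$. When we work along the trajectory, $b_h$ and $\Delta_h$ are evaluated at $(s_h,a_h)$. Let $y_h=\sum_{j<h}r_j^k$, so $y_{H+1}=Y$.

\begin{lem}[Certificates] \label{lemCert}
If $i\geq\sum_{j\geq h}m_j$, then $U_{h,i}\geq V_h^\star$. If in addition $i\leq B$, then $Q_{h,i}\leq Q_h^\star+\Delta_h/2$ and $W_{h,i}\leq V_h^\star$. Consequently, $R\leq D$, $\sigma_h\geq\Delta_h/2$ almost surely, and $\E N\leq2\eps D$.
\end{lem}
\begin{proof}
We use backward induction on $h$. In \eqref{eqU}, take $m=m_h$ and an optimal action $a$. Since its gap is zero, \eqref{eqCalib} and the inductive hypothesis give
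\[
\hat{\T}_hU_{h+1,i-m_h}(s,a)+\sqrt{m_h}\,b_h(s,a)\geq\T_hV_{h+1}^\star(s,a)=V_h^\star(s).
\]
In \eqref{eqQ}, taking $m=m_h$ gives, for every action,
\[
Q_{h,i}\leq\T_hW_{h+1,i-m_h}+\Delta_h/2\leq Q_h^\star+\Delta_h/2\leq V_h^\star .
\]
Clipping preserves both comparisons because $V_h^\star\in[0,1]$. This completes the induction. In particular, $U_{1,2B}\geq V_1^\star$, so $R\leq D$.

The policy that follows ours before step $h$ and then plays optimally has total reward at most $1$. Hence, $V_h^\star(s_h)\leq1-y_h$ almost surely. The minimum in the definition of $\sigma_h$ is thus at least $V_h^\star(s_h)$, and $\sigma_h\geq\Delta_h-\Delta_h/2$. It follows that $\omega_h\Delta_h^2\leq2\eps\Delta_h$. By \eqref{eqRegret}, $\E N\leq2\eps R\leq2\eps D$.
\end{proof}

\subsection{Error in one episode} \label{appEpisode}

Let $\F_h$ contain the history up to and including $(s_h,a_h)$, and let $\F_{H+1}$ contain the whole episode. An \emph{allocation} is a nonnegative $(\F_h)$-adapted sequence $(x_h)_{h=1}^H$ with $\sum_hx_h\leq2B$ on every trajectory. Both $(m_h)$ and $(\hat{m}_h)$ are allocations. Define
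\[
Z=\sup_{\text{allocations }x}\ \E\sum_{h=1}^H\sqrt{x_h}\,b_h ,
\]
which is finite because $b_h\leq2\beta$.

\begin{clm}[Policy error] \label{clmPolicy}
We have $R\leq D\leq4Z$.
\end{clm}
\begin{proof}
By the choice of $(a_h,\hat{m}_h)$ and \eqref{eqCalib},
\[
U_{h,i_h}(s_h)\leq\T_hU_{h+1,i_{h+1}}(s_h,a_h)+(\sqrt{m_h}+\sqrt{\hat{m}_h})b_h+\Delta_h/2 .
\]
Clipping does not affect this bound, since the right side is nonnegative. Taking expectations and telescoping gives $D\leq2Z+R/2\leq2Z+D/2$.
\end{proof}

\begin{clm}[Stopped certificates] \label{clmStop}
For every $(\F_h)$-stopping time $\nu\in[H+1]$, we have $\E\sigma_\nu\leq10Z$, where $\sigma_{H+1}=0$.
\end{clm}
\begin{proof}
We treat the upper and lower estimates in $\sigma_h$ separately. For the upper one, let
\[
j_h=2B-\sum_{h'<h}m_{h'}\in[B,2B], \qquad X_h=\min\{1,\ y_h+U_{h,j_h}(s_h)\}.
\]
Then $X_1=U_{1,2B}(s_1)$ and $X_{H+1}=Y$. With the convention $Q_{H+1,B}=0$, the definition of $\sigma_h$ gives
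\begin{equation} \label{eqSplit}
\sigma_h\leq X_h-\big(y_h+Q_{h,B}(s_h,a_h)\big) \qquad \forall\ h\in[H+1].
\end{equation}
Using the pair $(a_h,m_h)$ in \eqref{eqU}, together with \eqref{eqCalib}, we get
\[
U_{h,j_h}(s_h)\geq\min\{1,\ \T_hU_{h+1,j_{h+1}}(s_h,a_h)-\Delta_h/2\}.
\]
By Jensen's inequality and $y_h\geq0$, this implies
\[
\E[X_{h+1}|\F_h]\leq\min\{1,\ y_h+\T_hU_{h+1,j_{h+1}}(s_h,a_h)\}\leq X_h+\Delta_h/2 .
\]
Optional stopping and \eqref{eqRegret} now yield
\begin{equation} \label{eqUpper}
\E X_\nu\leq U_{1,2B}(s_1)+R/2 .
\end{equation}

For the lower estimate, start a new budget $j'_\nu=B$ at time $\nu$. For $\nu\leq h\leq H$, let $\check{m}_h$ attain the minimum in $Q_{h,j'_h}(s_h,a_h)$, and set $j'_{h+1}=j'_h-\check{m}_h$. For $h<\nu$, let $\check{m}_h=0$. Because $\nu$ is a stopping time, $(\check{m}_h)$ is an allocation.

Let $e_h=(\sqrt{m_h}+\sqrt{\check{m}_h})b_h+\Delta_h/2$. On $\{\nu\leq h\}$, \eqref{eqCalib} and \eqref{eqW} give
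\[
Q_{h,j'_h}(s_h,a_h)\geq\T_hW_{h+1,j'_{h+1}}(s_h,a_h)-e_h, \qquad W_{h,j'_h}(s_h)\geq\min\{1,\ Q_{h,j'_h}(s_h,a_h)\}.
\]
By backward induction, on $\{\nu\leq h\}$,
\[
\min\{1,\ Q_{h,j'_h}(s_h,a_h)\}\geq\E\Big[Y-y_h-\sum_{h'\geq h}e_{h'}\,\Big|\,\F_h\Big].
\]
The truncation at $1$ is harmless here, because the right side is at most $1$. Summing over the events $\{\nu=h\}$, we obtain
\begin{equation} \label{eqLowerEst}
\E[y_\nu+Q_{\nu,B}(s_\nu,a_\nu)]\geq\E Y-\E\sum_he_h\geq\E Y-2Z-R/2 .
\end{equation}
By \eqref{eqSplit}, \eqref{eqUpper}, \eqref{eqLowerEst}, and Claim \ref{clmPolicy}, $\E\sigma_\nu\leq D+R+2Z\leq10Z$.
\end{proof}

\begin{lem}[Error versus information] \label{lemEpisode}
Every calibrated episode satisfies
\[
D\leq1300\,\eps\Big(1+\frac{n\,\E G}{dH}\Big).
\]
\end{lem}
\begin{proof}
Fix an allocation $x$. For $z\in[0,2B)$, let $\nu(z)$ be the first $h$ with $x_1+\cdots+x_h>z$, or $H+1$ if there is none. This is a stopping time, and $\sum_hx_h\sigma_h=\int_0^{2B}\sigma_{\nu(z)}\,dz$. By Claim \ref{clmStop},
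\[
\E\sum_hx_h\sigma_h\leq20BZ .
\]
Since $\eps/\omega_h=\max\{\eps,\sigma_h\}\leq\eps+\sigma_h$, the AM-GM inequality gives
\[
\sqrt{x_h}\,b_h\leq\frac{x_h\eps}{40B\omega_h}+\frac{10B\omega_hb_h^2}{\eps}\leq\frac{x_h(\eps+\sigma_h)}{40B}+\frac{10B\omega_hb_h^2}{\eps}.
\]
Sum over $h$, take expectations, and take the supremum over $x$ to obtain
\[
Z\leq\frac{\eps}{20}+\frac{Z}{2}+\frac{10B}{\eps}\E\sum_h\omega_hb_h^2 .
\]
We have $\sum_h\omega_hb_h^2\leq2\beta^2(G+H/n)$, $B=8H$, and $H\beta^2/\eps=\eps n/(dH)$. Therefore, by Claim \ref{clmPolicy},
\[
D\leq4Z\leq\frac{2\eps}{5}+1280\,\eps\Big(\frac{n\,\E G}{dH}+\frac{1}{d}\Big). \qedhere
\]
\end{proof}

\subsection{Estimation error} \label{appCalib}

\begin{clm}[One phase] \label{clmMass}
On $\mathcal{G}$, if $J$ is an interval of calibrated episodes within one phase, then
\[
\sum_{k\in J}D_k\leq16900\,\eps n, \qquad \sum_{k\in J}N_k\leq7\cdot10^4\beta^2dH^2 .
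\]
\end{clm}
\begin{proof}
By Claim \ref{clmPhase} and Lemma \ref{lemConc}(b), $\sum_J\E_kG_k\leq12dH$. Since $|J|\leq n$, Lemma \ref{lemEpisode} gives the first bound. Lemmas \ref{lemConc}(b) and \ref{lemCert} then give
\[
\sum_JN_k\leq4\eps\sum_JD_k+H\iota\leq67600\,\eps^2n+H\iota .
\]
The second bound follows because $\eps^2n=\beta^2dH^2\geq H\iota$.
\end{proof}

\begin{lem}[Calibration] \label{lemCalib}
On $\mathcal{G}$, every episode $k\in[n]$ is calibrated.
\end{lem}
\begin{proof}
Suppose all episodes before $k$ are calibrated, and let $M_h=\sum_{\tau<k}\omega_h^{\tau,k}(\Delta_h^\tau)^2$. Grouping these episodes by phase and using Claim \ref{clmMass},
\begin{equation} \label{eqMass}
\sum_hM_h=\sum_{\tau<k}2^{p(\tau)-p(k)}N_\tau\leq7\cdot10^4\beta^2dH^2\sum_{j\geq0}2^{-j}=1.4\cdot10^5\beta^2dH^2 .
\end{equation}
Fix $h$ and $V\in\mathcal{V}_{h+1}^k$. Let $w=w_h(V)$, and let $\xi_\tau$ be the value of $\T_hV-P_h^0V-\phi_h^\trans w$ at $(s_h^\tau,a_h^\tau)$. Then
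\[
\Lambda_h^k\big(\hat{w}_h^k(V)-w\big)=\sum_{\tau<k}\omega_h^{\tau,k}\phi_h^\tau\eta_h^\tau(V)-\iota w+\sum_{\tau<k}\omega_h^{\tau,k}\phi_h^\tau\xi_\tau .
\]
We bound the three terms in the $(\Lambda_h^k)^{-1}$ norm. The first is at most $\beta/4$ on $\mathcal{G}$. The second is at most $2\sqrt{d\iota}\leq\beta/4$. By Claim \ref{clmProj}, \eqref{eqBellman}, and Minkowski's inequality, the third is at most
\[
2\rho\sqrt{M_h}+2\epsmis\sqrt{n}\leq2\rho\sqrt{M_h}+\beta/2 .
\]
Cauchy-Schwarz and \eqref{eqBellman} now give, pointwise,
\begin{align*}
|\hat{\T}_h^kV-\T_hV|&\leq(\beta+2\rho\sqrt{M_h})\|\phi_h\|_{(\Lambda_h^k)^{-1}}+2\epsmis+2\rho\Delta_h\\
&\leq(1+2\rho\sqrt{M_h}/\beta)\,b_h^k+\Delta_h/2 .
\end{align*}
Let $m_h$ be the smallest power of two that is at least $(1+2\rho\sqrt{M_h}/\beta)^2$. Then \eqref{eqCalib} holds and $m_h\leq4+16\rho^2M_h/\beta^2$. By \eqref{eqMass} and $\rho^2\leq10^{-6}/(dH)$, we conclude that $\sum_hm_h\leq4H+2.24H\leq B$.
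\end{proof}

\begin{proof}[Proof of Proposition \ref{propRun}]
On $\mathcal{G}$, the first statement follows from Lemmas \ref{lemCalib} and \ref{lemCert}. For the second, Claims \ref{clmPhase} and \ref{clmMass} and Lemma \ref{lemConc}(c) give
\[
\sum_{\tau\leq k}\big(U_{1,2B}^\tau(s_1^\tau)-Y^\tau\big)\leq16900\,\eps n\log(6n)+\sqrt{n\iota}\leq\Gamma(n),
\]
where we used $\eps n=\beta H\sqrt{dn}\geq\sqrt{n\iota}$.
\end{proof}

\section{Theorem \ref{thmMain} proof} \label{appMain}

\subsection{Regret bound}

Write $L=\lceil\log_2K\rceil$ and $\Gamma_l=\Gamma(2^l)$. Level $0$ is never removed because $\Gamma_0\geq1$, so Algorithm \ref{algMain} is well defined. Let $l^\star$ be the largest $l\leq L$ with $\epsmis\leq2^{-l/2}\beta/4$. It exists because $\epsmis\leq1\leq\beta/4$.

Each run of level $l^\star$ starts at a stopping time, and whether it plays an episode is decided from the past and the initial state. The run therefore faces adaptively chosen initial states, so Proposition \ref{propRun} applies to it conditionally on its start. (An unfinished run can be completed with arbitrary initial states for this purpose.) At most $K$ such runs are used. With probability at least $1-16HK^3e^{-\iota}$, level $l^\star$ is thus never removed, and $u_{l^\star}^k\geq V_1^\star(s_1^k)$ for all $k$. On this event, the choice of $l_k$ gives
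\begin{equation} \label{eqSelect}
V_1^\star(s_1^k)-Y^k\leq\big(u_{l_k}^k-Y^k-2^{-l_k}\Gamma_{l_k}\big)+2^{-l^\star}\Gamma_{l^\star}.
\end{equation}

Fix any level $l$, and sum the term in parentheses over the episodes it plays. A run that plays all $2^l$ episodes without being removed contributes at most $0$. There is at most one other run. It contributes at most $\Gamma_l+1$, by the removal rule and $u_l^k-Y^k\leq1$. This step does not require Proposition \ref{propRun} to hold for level $l$.

By Azuma-Hoeffding, $\sum_k(Y^k-\E_kY^k)\leq\sqrt{K\iota}$ except with probability $e^{-2\iota}$. Summing \eqref{eqSelect}, we find that with probability at least $1-17HK^3e^{-\iota}\geq1-\delta$,
\[
R(K)\leq\sum_{l=0}^L(\Gamma_l+1)+\sqrt{K\iota}+K2^{-l^\star}\Gamma_{l^\star}.
\]
The first two terms are $O(\beta H\sqrt{dK}\log(2K))$, and so is the third if $l^\star=L$. If $l^\star<L$, maximality gives $2^{-l^\star/2}\beta<4\sqrt{2}\,\epsmis$, so the third term is $O(\sqrt{d}HK\epsmis\log(2K))$. Substituting $\beta=c_0\bar{d}\iota$ proves the regret bound.

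\subsection{Complexity analysis}

Let $P^0=0$. After each episode, only the level that played recomputes its estimates. At each step, it inverts one matrix and evaluates $O(H)$ value functions at no more than $K$ stored states. For each state-action pair, this takes one quadratic form, $O(H)$ inner products, and $O(H\log(2H))$ further scalar operations. The total is $\tilde{O}(HK|\A|(d^2+dH)+d^3H)$, which also covers forming the regression vectors, querying the levels, and executing the policy. \qed

\section{Theorem \ref{thmLower} proof} \label{appLower}

\subsection{Construction}

{\bf Vectors:} Let $|\A|=2^t$, and let $q$ be a power of two with $\frac12\sqrt{d/H}<q\leq\sqrt{d/H}$. Following \cite{nisan1994}, assign to each action $a$ a distinct polynomial of degree less than $t$ over $\mathbb{F}_q$. Let $v_a\in\R^{q^2}$ be the indicator of its graph, divided by $\sqrt{q}$. Distinct polynomials agree at fewer than $t$ points. Hence, $\|v_a\|_2=1$ and, for $a\neq a'$,
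\[
0\leq v_a^\trans v_{a'}\leq\kappa, \qquad \text{where } \kappa=t/q\leq2t\sqrt{H/d}\leq1/2 .
\]

{\bf Blocks:} We next assign each action a block $c_h(a)\in[H]$ at each step.

\begin{clm}[Blocks] \label{clmBlocks}
The blocks can be chosen so that, for every $z\in[H]^H$, fewer than $2H$ actions $a$ satisfy $|\{h:c_h(a)=z_h\}|\geq t$.
\end{clm}
\begin{proof}
Choose all blocks independently and uniformly, and fix $z$. An action has the stated property with probability at most $\binom{H}{t}H^{-t}\leq1/t!\leq2^{-t}$. At least $2H$ actions have it with probability at most $\binom{2^t}{2H}2^{-2tH}\leq1/(2H)!$. Since $(2H)!>H^H$, a union bound over $z$ completes the proof.
\end{proof}

{\bf States and features:} A state at step $h$ is the list $s=(a_1,\ldots,a_{h-1})$ of earlier actions, and the kernel $P=P^0$ appends the current action. Define
\[
\chi(s,a)=|\{j<h:a_j\neq a,\ c_j(a_j)=c_j(a)\}|, \qquad \alpha(s,a)=1-\frac{\min\{\chi(s,a),t\}}{2t}\in[\tfrac12,1].
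\]
Let $\phi_h(s,a)=\alpha(s,a)\,\mathbf{e}_{c_h(a)}\otimes v_a$, where $\mathbf{e}_1,\ldots,\mathbf{e}_H$ is the standard basis of $\R^H$. This vector has $Hq^2\leq d$ coordinates, and we pad it with zeros.

{\bf Rewards:} Let $g=2^{t/(H-1)}-1$. Set $\gamma_h=(1+g)^{1-h}/2$ for $h\in[H]$, and $\gamma_{H+1}=0$. Then $\gamma_1=1/2$, $\gamma_H=2^{-t-1}$, and $\gamma_h-\gamma_{h+1}=g\gamma_{h+1}$ for $h<H$.

There is one MDP for each $u\in\A$. It has $\mu_h=0$, $\theta_h=(\gamma_h-\gamma_{h+1})\,\mathbf{e}_{c_h(u)}\otimes v_u$, and
\[
r_h(s,a)=\begin{cases}0, & h<H,\ a\neq u,\ \chi(s,u)<t,\\ \phi_h(s,a)^\trans\theta_h, & \text{otherwise.}\end{cases}
\]
Rewards are deterministic for $h<H$. At step $H$, the reward is $1/2$ with probability $2r_H(s,a)\leq2^{-t}$, and $0$ otherwise. Rewards are thus nonnegative and sum to at most $\gamma_1+1/2=1$. The norm bounds in Assumption \ref{assLin} also hold.

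\subsection{Misspecification}

We first show that $V_h^\star(s)=\alpha(s,u)\gamma_h$. Playing $u$ earns $\alpha(s,u)(\gamma_h-\gamma_{h+1})$ and leaves $\alpha(\cdot,u)$ unchanged. Any other action earns at most $\kappa(\gamma_h-\gamma_{h+1})$, which is no larger, and it cannot increase $\alpha(\cdot,u)$. The formula follows by backward induction.

The linear model is exact unless $h<H$, $a\neq u$, $\chi(s,u)<t$, and $c_h(a)=c_h(u)$. In that case, its error is at most $\kappa g\gamma_{h+1}$. The action earns nothing and lowers $\alpha(\cdot,u)$ by $1/(2t)$, so
\[
\Delta_h(s,a)=\alpha(s,u)g\gamma_{h+1}+\frac{\gamma_{h+1}}{2t}\geq\frac{\gamma_{h+1}}{2}\Big(g+\frac1t\Big).
\]
The ratio of error to gap is therefore at most $2\kappa\min\{1,tg\}$. If $H\leq t$, then
\[
2\kappa\leq4tH/\sqrt{dH}\leq4t^2/\sqrt{dH}\leq\rho .
\]
If $H>t$, the inequality $2^y-1\leq y$ on $[0,1]$ gives $g\leq t/(H-1)\leq2t/H$, and so
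\[
2\kappa tg\leq8t^3/\sqrt{dH}\leq\rho .
\]
In both cases, Assumption \ref{assLin} holds with $\epsmis=0$.

\subsection{Regret bound}

Let $u$ be uniform on $\A$. Fix the algorithm's internal randomness, and consider the $K$ trajectories it produces when every observed reward is zero. They do not depend on $u$. Call an action $a$ \emph{exposed} if it is played on one of these trajectories, or if $\chi(s,a)\geq t$ at some state $s$ on one of them. By Claim \ref{clmBlocks}, each trajectory exposes at most $3H$ actions. Since $3HK\leq2^t/4$, the action $u$ is unexposed with probability at least $3/4$.

If $u$ is unexposed, the actual interaction follows these trajectories unless a reward at step $H$ is nonzero. That happens with probability at most $K2^{-t}\leq1/16$. When it does not happen, every episode has
\[
\sum_h\Delta_h^k=V_1^\star(s_1^k)-\sum_hr_h(s_h^k,a_h^k)\geq\gamma_1-\gamma_H\geq\frac14,
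\]
where the equality holds because transitions are deterministic. Gaps are nonnegative, so \eqref{eqRegret} gives
\[
\E R(K)\geq\frac34\cdot\frac{15}{16}\cdot\frac{K}{4}\geq\frac{K}{6}
\]
on average over $u$. The same bound therefore holds for at least one $u$. \qed

\end{document}
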